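# A Rate-Optimal Information Criterion for Portfolio Selection with Polynomially Mixing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lan, Wang and Tsai (2011) proved that a Bayesian information criterion (BIC) consistently identifies the stocks of the minimal variance portfolio when returns are independent and normal and the number $d$ of stocks is fixed. We remove all three restrictions. Suppose that returns are stationary, that standardized sample covariances over $m$ periods have variance $O(m^{-\alpha})$ with $0\le\alpha\le1$, and that the return vector is $\beta$-mixing at rate $O(k^{-\gamma})$ with $\gamma>0$. Let $\Delta$ be the smallest relative loss in variance per omitted relevant stock. A new criterion, tuned with these two bounds, selects the right stocks with any prescribed confidence from $O(\Delta^{-(1+\gamma)/(\alpha+\gamma)}\log d)$ observations, for every positive definite covariance matrix. For small $\Delta$, this order is minimax optimal. We also give independent returns for which every rule based on the sample covariance matrix alone is polynomially worse. The criterion requires an exhaustive search.

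KEY WORDS: Bayesian Information Criterion; Minimal Variance Portfolio; Minimax Sample Size; Selection Consistency; Serial Dependence

## 1. INTRODUCTION

The portfolio theory of Markowitz (1952) rewards diversification, but every added stock brings more parameters to estimate. Lan, Wang and Tsai (2011) therefore proposed to hold only the *relevant* stocks, namely those with nonzero weight in the minimal variance portfolio. Their main result (their Theorem 2) is that a BIC finds these stocks with probability tending to one, for a fixed number $d$ of stocks and $n\to\infty$ independent normal observations. They named the case $d\gg n$ and serial dependence as open directions.

For independent normal returns the problem is a Gaussian regression, for which much is known. Extended versions of BIC are consistent with many predictors (Chen and Chen, 2008; Luo and Chen, 2011). Best subset selection succeeds with order $\Delta^{-1}\log d$ observations, where $\Delta$ is a small signal-to-noise ratio per variable, and this is optimal (Wainwright, 2009; Gao and Aragam, 2025). Without normality, the regression error is only uncorrelated with the regressors. Least squares then has a bias of order (number of regressors)$/n$. Chang et al. (2023) and Agrawalla et al. (2025) overcome this bias in inference on a linear functional, with independent data and fewer regressors than observations.

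For dependent returns, the closest work known to us is Liao et al. (2025). They recover the minimum spanning set, and also the set of relevant stocks, by a block bootstrap. Their method regresses each return on all the others, so it is not available when $d\gg n$. Chen et al. (2015) bound the estimation error of sparse vectors of the form $\Sigma^{-1}b$ for high dimensional time series. Lerasle and Oliveira (2011) and Lovas and Tukora (2026) study median-of-means estimators under mixing. To our knowledge, the sample size needed for exact selection under slow mixing has not been determined.

This paper determines its order. We measure dependence by two exponents. The exponent $\alpha\in[0,1]$ governs the variance of sample covariances, and $\gamma>0$ governs the $\beta$-mixing coefficients of the whole return vector. With the constants in these bounds and the confidence level fixed, and for small $\Delta$, the minimax sample size is

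$$n\asymp \Delta^{-(1+\gamma)/(\alpha+\gamma)}\log d. \tag{1.1}$$

No moments beyond the fourth are used, and no bounds on eigenvalues are imposed. When $\alpha=1$, (1.1) is the order for independent normal data, however small $\gamma$ is. When $\alpha<1$, dependence has a polynomial price in $1/\Delta$, but the cost of dimension remains $\log d$. The rate is attained by a modification of BIC, and we prove that changing the penalty alone would not suffice.

Section 2 constructs the criterion and gives its guarantees. Section 3 presents two lower bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2. MIN–MAX INFORMATION CRITERION

### 2.1. Relevant Stocks and Dependent Returns

Throughout, $X_t\in\mathbb R^d$ ($d\ge2$) is a strictly stationary sequence of returns with mean zero and positive definite covariance matrix $\Sigma$. We observe $X_1,\dots,X_n$. A portfolio is a nonempty set $\mathcal S\subset\{1,\dots,d\}$, and $\Sigma_{(\mathcal S)}$ is the corresponding sub-matrix. Its minimal variance is $\sigma^2_{\mathcal S}=(\mathbf 1^\top\Sigma_{(\mathcal S)}^{-1}\mathbf 1)^{-1}$. The relevant stocks form the support $\mathcal S_0$ of $\Sigma^{-1}\mathbf 1$, and $d_0=|\mathcal S_0|$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

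For $\mathcal T$ disjoint from $\mathcal S$, define the gain from adding $\mathcal T$, and the margin, by

$$G(\mathcal S,\mathcal T)=1-\frac{\sigma^2_{\mathcal S\cup\mathcal T}}{\sigma^2_{\mathcal S}},\qquad 
\Delta=\min_{\mathcal S\ne\mathcal S_0,\ 1\le|\mathcal S|\le d_0}\ \frac{G(\mathcal S,\mathcal S_0\setminus\mathcal S)}{|\mathcal S_0\setminus\mathcal S|}.$$

The optimal weights are unique, so $\Delta>0$. Clearly $\Delta\le1$, and taking $\mathcal S$ to be one stock shows that $\Delta\le2/d_0$. The margin is a portfolio version of the signal in equation (5) of Gao and Aragam (2025).

Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. For $m\ge1$, put

$$V(m)=\sup_{u^\top\Sigma u=v^\top\Sigma v=1}\operatorname{var}\Big(\sum_{t=1}^m u^\top X_tX_t^\top v\Big).$$

For constants $\kappa\ge1$, $\alpha\in[0,1]$ and $\gamma>0$, we consider two conditions.

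**(C1)** $V(m)\le\kappa m^{2-\alpha}$ for all $m\ge1$.

**(C2)** $\beta(k)\le\kappa k^{-\gamma}$ for all $k\ge1$.

If every $u^\top X_t$ has kurtosis at most $\kappa$, then (C1) holds with $\alpha=0$ under any dependence, and with $\alpha=1$ under independence. Values $\alpha<1$ permit long memory in squared returns.

### 2.2. Min–Max Estimation

We estimate the gains in three steps. The tuning parameters are positive integers $K$ and $\ell_0$ and a level $\delta\in(0,1/4]$. Put

$$\lambda=\lceil\log(d/\delta)\rceil,\qquad r=(K\lambda/n)^{1/2},\qquad q=\min\{d,\lfloor10^{-10}r^{-2}\rfloor\}.$$

We assume $q\ge1$, which holds under the conditions of Theorems 1 and 2.

*Grouping.* To divide a stretch of $n'$ consecutive returns into $m$ groups, set

$$y=n'/(2m),\qquad \ell=\min(\ell_0,\lfloor y\rfloor),\qquad g=\lfloor y/\ell\rfloor.$$

Appendix A shows that $y\ge1$ in every use below. Alternately skip $\ell$ returns and keep a block of $\ell$ returns, until $mg$ blocks are kept. The $i$th group matrix is the average of $X_tX_t^\top$ over the $i$th run of $g$ blocks.

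*Pilot estimate.* Divide the first $n_0=\lfloor n/2\rfloor$ returns into $m_0=8q\lambda$ groups, with matrices $H_{0i}$. Fix an enumeration of the positive definite $d\times d$ matrices with rational entries. Let $\tilde\Sigma$ be the first one such that

$$\big|\operatorname{median}_i\,u^\top H_{0i}u-u^\top\tilde\Sigma u\big|\le250\,r\sqrt q\;u^\top\tilde\Sigma u \tag{2.1}$$

for all $u$ with at most $q$ nonzero entries. If there is none, let $\tilde\Sigma=I$.

*Estimated gain.* Let $\mathcal A=\mathcal S\cup\mathcal T$ have size at most $q$, and let $a=|\mathcal T|\ge1$. Let $\bar a$ be the least of $1,2,4,\dots$ with $\bar a\ge a$. Let $L$ be the least positive integer with $68^{2L}>2q/\bar a$. For $k=1,\dots,L$, put

$$n_k=\Big\lfloor\frac{n}{6\min(k^2,L)}\Big\rfloor,\qquad m_k=128\cdot17^{k-1}\,\bar a\lambda .$$

Since $\sum_{k=1}^Ln_k\le n/2$, the second half of the sample contains consecutive stretches of lengths $n_1,\dots,n_L$. Divide the $k$th stretch into $m_k$ groups, with matrices $H_{ki}$.

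Let $\Lambda=\tilde\Sigma_{(\mathcal A)}^{-1/2}$, and let $\Pi$ be the orthogonal projection onto $\{\Lambda z: z\text{ is supported on }\mathcal T\}$. For nonempty sets $\mathcal I_k\subset\{1,\dots,m_k\}$, define

$$v_0=\frac{\Lambda\mathbf 1}{\|\Lambda\mathbf 1\|},\qquad v_k=v_{k-1}-\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}\Lambda H_{ki(\mathcal A)}\Lambda\,v_{k-1}. \tag{2.2}$$

The estimated gain is

$$\hat G(\mathcal S,\mathcal T)=\min_{\mathcal J_1}\max_{\mathcal I_1}\ \cdots\ \min_{\mathcal J_L}\max_{\mathcal I_L}\ \big\|\Pi(v_0+v_1+\cdots+v_L)\big\|^2, \tag{2.3}$$

where $\mathcal I_k\subset\mathcal J_k\subset\{1,\dots,m_k\}$, $|\mathcal J_k|\ge3m_k/4$ and $|\mathcal I_k|\ge m_k/2$. We set $\hat G(\mathcal S,\emptyset)=0$.

**Remark 1.** The pilot is of median-of-means type. The sum in (2.3) is a Neumann series for a matrix inverse with fresh data in each factor, a device used by Agarwal et al. (2017); see also Kong and Valiant (2018). Seeking a large subset whose own large subsets all have similar means is the resilience idea of Steinhardt et al. (2018). Diakonikolas et al. (2020) applied a related condition to group means. Our addition is the alternation in (2.3). The groups to be discarded at stage $k$ depend on the unknown $\Sigma$, but either player can force their removal, so the statistician does not need to identify them.

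### 2.3. A Selection Criterion

Let $\hat\Sigma=n^{-1}\sum_tX_tX_t^\top$ be nonsingular, and let $\hat\sigma^2_{\mathcal S}$ be the minimal variance computed from it. The matrix determinant lemma turns the criterion of Lan, Wang and Tsai (2011) into

$$\mathrm{BIC}(\mathcal S)=\log|\hat\Sigma|+\log\big(\hat\sigma^2_{\mathcal S}/\hat\sigma^2_{\{1,\dots,d\}}\big)+|\mathcal S|\log n/n .$$

Thus BIC adds a size penalty to a measure of the gain from including all other stocks. We use the best penalized gain instead, in the manner of Goldenshluger and Lepski (2011). With $\tau=10^9r^2$, the min–max information criterion is

$$\mathrm{MIC}(\mathcal S)=\max_{\mathcal T\subset\mathcal S^c,\ |\mathcal S|+|\mathcal T|\le q}\big\{\hat G(\mathcal S,\mathcal T)-\tau|\mathcal T|\big\}+\tau|\mathcal S|.$$

The selected portfolio $\hat{\mathcal S}$ minimizes MIC over $1\le|\mathcal S|\le q$, with ties broken in a fixed order. Neither $d_0$ nor $\Delta$ enters its definition. The following bound, proved in Appendix A, applies to any mixing rate.

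**Theorem 1.** *Assume that $V(m)\le Km$ for $1\le m\le\ell_0$. If $n\Delta\ge4\cdot10^{10}K\lambda$, then*

$$P(\hat{\mathcal S}\ne\mathcal S_0)\le\delta+\frac{n\beta(\ell_0)}{\ell_0\lambda}+24\sum_{j\ge0}(j+1)\beta(2^jK). \tag{2.4}$$

For independent normal returns, take $K=2$, $\ell_0=1$ and $\delta=1/n$. The error probability is then at most $1/n$ once $n\Delta$ exceeds a constant multiple of $\log(dn)$. For fixed $d$ and $\Sigma$, this gives MIC the consistency that Lan, Wang and Tsai proved for BIC.

Under (C1) and (C2), choose

$$\ell_0=\Big\lceil\Big(\frac{\kappa n}{\delta\lambda}\Big)^{1/(1+\gamma)}\Big\rceil,\qquad K=\Big\lceil\kappa\ell_0^{1-\alpha}+\Big\{\frac{24\kappa}{\delta(1-2^{-\gamma})^2}\Big\}^{1/\gamma}\Big\rceil. \tag{2.5}$$

This yields our main result, proved in Appendix B.

**Theorem 2.** *Assume (C1) and (C2), and use (2.5). There is a constant $C$, depending only on $(\kappa,\alpha,\gamma,\delta)$, such that $P(\hat{\mathcal S}=\mathcal S_0)\ge1-3\delta$ whenever*

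$$n\ge C\,\Delta^{-(1+\gamma)/(\alpha+\gamma)}\log d .$$

*In particular, let $d$ and the return process vary with $n$, with $(\kappa,\alpha,\gamma)$ fixed. If $n\Delta^{(1+\gamma)/(\alpha+\gamma)}/\log d\to\infty$ and $\delta\to0$ slowly enough, then $P(\hat{\mathcal S}=\mathcal S_0)\to1$.*

**Remark 2.** The usual reduction to independent blocks requires $n\beta(\ell)/\ell$ to be small, which leaves about $n^{\gamma/(1+\gamma)}$ blocks. Theorem 2 allows $d_0$ to be of order $(n/\log d)^{(\alpha+\gamma)/(1+\gamma)}$. For $\alpha>0$, there can thus be polynomially more relevant stocks than independent blocks. This is why the block length varies with $|\mathcal T|$ and with the stage $k$, and why (2.3) must tolerate a fixed fraction of groups at which the reduction fails.

**Remark 3.** When $\alpha=1$, polynomial mixing can be weakened to $\beta(k)\le\kappa/\log^3(k+1)$. Take $\ell_0=n$, and take $K$ to be a large constant depending on $\kappa$ and $\delta$. Then (2.4) is at most $3\delta$ for $n\ge C\Delta^{-1}\log d$.

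## 3. OPTIMALITY STUDIES

We study two examples. The first limits all selection rules. The second limits rules that use only $\hat\Sigma$.

### 3.1. A Regime-Switching Example

Suppose that the evidence for one relevant stock arrives only during rare and persistent turbulent periods. Regime switching is a familiar source of apparent long memory (Diebold and Inoue, 2001). To tell that stock from the other candidates, one must see order $\log d$ such periods. Appendix C makes this precise.

**Theorem 3.** *Let $\kappa\ge8$, $\alpha\in[0,1]$ and $\gamma>0$. There is $c>0$, depending only on $(\alpha,\gamma)$, with the following property. Let $1\le s\le d/2$ be an integer and let $0<\Delta_0\le c/s$. Suppose that a selection rule errs with probability at most $1/4$ for every process satisfying (C1), (C2), $\Delta\ge\Delta_0$ and $d_0\in\{s,s+1\}$. Then*

$$n\ge c\,\Delta_0^{-(1+\gamma)/(\alpha+\gamma)}\log d .$$

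Theorems 2 and 3 together give (1.1). Because $\Delta\le2/d_0$ always holds, the restriction $\Delta_0\le c/s$ excludes only a constant factor in the range of margins.

### 3.2. A Normal Mixture Example

Under normality $\hat\Sigma$ is sufficient. The next result, proved in Appendix D, shows how much it can lose for a mixture of just two normal laws.

**Theorem 4.** *Let $d=\lfloor n^{2/3}\rfloor+2$. Let $\mathcal P_n$ be the class of independent and identically distributed returns with $\Delta\ge1/(2d)$ and $E(u^\top X_t)^4\le6(u^\top\Sigma u)^2$ for all $u$. For any rules $\tilde{\mathcal S}_n$ that depend on the data only through $\hat\Sigma$,*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n}P(\tilde{\mathcal S}_n\ne\mathcal S_0)\ge1/4 .$$

On this class, Theorem 1 with $K=6$ and $\ell_0=1$ needs only order $d\log d$ observations. BIC with any deterministic penalty still fails with about $d^{3/2}$ observations. So does any norm-constrained minimal variance portfolio whose tuning depends only on $\hat\Sigma$.

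## 4. CONCLUSIONS

Under (C1) and (C2), we have found the order of the sample size needed to identify the relevant stocks. The result covers $d\gg n$, non-normal returns and serial dependence together. It has three limitations. First, MIC requires an exhaustive search and its constants are far too large for practical use, so we report no numerical study. Second, its tuning uses $\kappa$, $\alpha$ and $\gamma$. Third, (C2) concerns the whole return vector, so in some models $\kappa$ grows with $d$, and one must then use Theorem 1 directly. Fast algorithms, adaptation to unknown dependence, and weaker notions of mixing remain open.

## APPENDIX: TECHNICAL DETAILS

### Appendix A. The Proof of Theorem 1

We use two published results.

*Coupling* (Berbee, 1979; Rio, 2017, Lemma 5.1). Let $\mathcal F$ be a $\sigma$-field, $H$ a random matrix, and $U$ a uniform variable independent of both. There is a matrix $H^*$, measurable with respect to $(\mathcal F,H,U)$, that has the law of $H$ and is independent of $\mathcal F$. Moreover, $P(H^*\neq H)$ equals the $\beta$-mixing coefficient between $\mathcal F$ and $H$.

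*Control by two points* (Talagrand, 1995, Theorem 3.1.1). Let $Y=(Y_1,\dots,Y_m)$ have independent and identically distributed coordinates. For a set $B$, put $f(Y)=\min_{y,y'\in B}\#\{i:Y_i\notin\{y_i,y_i'\}\}$. Then $P\{f(Y)\ge x\}\le2^{-x}P(Y\in B)^{-2}$.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent and identically distributed centered vectors with $\|\operatorname{cov}(Y_1)\|\le\sigma^2$. Let $Q_1,Q_2$ be fixed matrices. With probability at least $1-4\cdot2^{-m/8}$, there is a set $\mathcal J$ with $|\mathcal J|\ge7m/8$ such that, for $j=1,2$ and all $\mathcal I\subset\mathcal J$ with $|\mathcal I|\ge m/2$,*

$$\Big\|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}Q_jY_i\Big\|\le16\sigma\Big(\|Q_j\|+\frac{2\|Q_j\|_F}{\sqrt m}\Big).$$

PROOF. Put

$$F_j(Y)=\max_{\mathcal I\subset\{1,\dots,m\}}\Big\|\sum_{i\in\mathcal I}Q_jY_i\Big\|=\sup_{\|u\|\le1}\sum_{i=1}^m(u^\top Q_jY_i)_+ .$$

Let $\epsilon_i$ be independent random signs. Symmetrization and the one-sided contraction inequality for the 1-Lipschitz map $x\mapsto x_+$ (Ledoux and Talagrand, 1991, proof of Theorem 4.12) give

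$$EF_j\le m\sigma\|Q_j\|+2E\Big\|\sum_i\epsilon_iQ_jY_i\Big\|\le m\sigma\|Q_j\|+2\sigma\sqrt m\,\|Q_j\|_F=:b_j .$$

By Markov's inequality, $B=\{F_1\le4b_1,\ F_2\le4b_2\}$ has probability at least $1/2$. Hence, with the stated probability, there are $y,y'\in B$ for which $\mathcal J=\{i:Y_i\in\{y_i,y_i'\}\}$ has size at least $7m/8$. Any $\mathcal I\subset\mathcal J$ splits into a part on which $Y$ agrees with $y$ and a part on which it agrees with $y'$. Thus $\|\sum_{i\in\mathcal I}Q_jY_i\|\le8b_j$, and division by $|\mathcal I|$ proves the lemma. ∎

We now prove the theorem in five steps.

STEP 1. *Sizes.* Since $\Delta\le2/d_0$, the hypothesis gives $10^{-10}r^{-2}\ge2d_0$. Therefore

$$q\ge\min(d,2d_0),\qquad r\sqrt q\le10^{-5},\qquad\Delta\ge10\tau .$$

For $k\ge0$, put $y_k=n_k/(2m_k)$ and $\nu_k=2K/y_k$. From $n_0\ge n/3$ we get $\nu_0\le96qr^2$, and so $y_0\ge K$.

Fix $a$ and let $\xi=2q/\bar a>1$. The definition of $L$ gives $68^{L-1}\le\sqrt\xi<68^L$. Hence $L\le1+\log d\le\lambda$, and $n_k\ge n/\{12\min(k^2,L)\}$. Using $k^2\le4^{k-1}$, we obtain for $1\le k\le L$ that

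$$\nu_k\le6144\,\bar ar^2\,68^{k-1}\le12288\,qr^2/\sqrt\xi .$$

Also $\bar a<2a$ and $q\nu_k/m_k=4Kq/n_k\le48qr^2$. Consequently,

$$y_k\ge K\sqrt\xi,\qquad\sqrt{\nu_k}\le111\min\{9^{k-1}r\sqrt a,\ 10^{-5}\},\qquad\sqrt{q\nu_k/m_k}\le7\cdot10^{-5}. \tag{A.1}$$

STEP 2. *Coupling.* We make one coupling for the pilot stretch, and one for the $L$ stretches belonging to each value of $\bar a$. In each case we treat the blocks in time order. We apply the coupling result to the block average of $X_tX_t^\top$, with $\mathcal F$ generated by the earlier auxiliary uniform variables and all returns before the gap that precedes the block. A block of length $\ell$ is changed with probability at most $\beta(\ell)$.

Let $H_{ki}^*$ be the group matrices formed from the new blocks. Within one coupling they are independent, and for $k\ge1$ they are jointly independent of $\tilde\Sigma$. Within a stretch they are identically distributed with mean $\Sigma$. Since $\ell\le\ell_0$ and $g\ell\ge y_k/2$,

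$$\operatorname{var}(u^\top H^*_{ki}v)\le\nu_k\,(u^\top\Sigma u)(v^\top\Sigma v). \tag{A.2}$$

Call a group *altered* if $H_{ki}^*\ne H_{ki}$. If $\ell=\lfloor y_k\rfloor$ then $g=1$, and otherwise $\ell=\ell_0$. So a group is altered with probability at most

$$p_k=\beta(\lfloor y_k\rfloor)+y_k\beta(\ell_0)/\ell_0 .$$

By Markov's inequality, more than $m_k/8$ groups of a stretch are altered with probability at most $8p_k$.

We sum this over all stretches of all couplings. For each $j\ge0$, at most two values of $\bar a$ have $4^j\le\xi<4^{j+1}$. For these values, $L\le j+1$ and $y_k\ge2^jK$. Furthermore, the sum of all the $y_k$ is at most

$$\frac n{32\lambda}+\sum_{\bar a}\sum_{k\ge1}\frac{n}{1536\cdot17^{k-1}\bar a\lambda}\le\frac n{8\lambda}.$$

Thus the total is at most the sum of the last two terms of (2.4). Outside an event of that probability, no stretch has more than one eighth of its groups altered. Call this event $\mathcal E$.

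STEP 3. *The pilot.* For $|\mathcal A|=q$, put $R_i=\Sigma_{(\mathcal A)}^{-1/2}H^*_{0i(\mathcal A)}\Sigma_{(\mathcal A)}^{-1/2}-I$. By (A.2), $E\|R_i\|_F^2\le q^2\nu_0$. Take a $1/q$-net of the unit sphere with at most $(3q)^q$ points. For a net point $w$, call $i$ *bad* if

$$|w^\top R_iw|>8\sqrt{\nu_0}\quad\text{or}\quad\|R_i\|_F>8q\sqrt{\nu_0}.$$

Each $i$ is bad with probability at most $1/32$, independently of the others. So at least $3m_0/8$ indices are bad with probability at most $2^{m_0}32^{-3m_0/8}\le e^{-4q\lambda}$. There are at most $(3d^2)^q\le e^{3q\lambda}$ pairs $(\mathcal A,w)$. Except with probability $e^{-\lambda}\le\delta/2$, each pair therefore has fewer than $3m_0/8$ bad indices.

If $i$ is not bad and $u$ is a unit vector within $1/q$ of $w$, then $|u^\top R_iu|\le24\sqrt{\nu_0}\le240r\sqrt q$. On $\mathcal E$, more than half of the indices are neither bad nor altered. Hence $\Sigma$ satisfies (2.1) with 240 in place of 250, and a nearby rational matrix satisfies (2.1) itself. Comparing the inequalities for $\Sigma$ and $\tilde\Sigma$ gives

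$$|u^\top(\Sigma-\tilde\Sigma)u|\le250r\sqrt q\;u^\top(\Sigma+\tilde\Sigma)u$$

for all $u$ with at most $q$ nonzero entries. Write $\Gamma=\Lambda\Sigma_{(\mathcal A)}\Lambda$ and $D=I-\Gamma$. It follows that

$$\|D\|\le750\,r\sqrt q\le0.0075\quad\text{whenever }|\mathcal A|\le q. \tag{A.3}$$

STEP 4. *One estimated gain.* Condition on a value of $\tilde\Sigma$ that satisfies (A.3). Fix $(\mathcal S,\mathcal T)$ and put $\theta=\|\Pi\Gamma^{-1}v_0\|$. The formula for the inverse of a partitioned matrix gives

$$\sigma_{\mathcal A}^{-2}-\sigma_{\mathcal S}^{-2}=\max_z\frac{(z^\top\Sigma_{(\mathcal A)}^{-1}\mathbf 1)^2}{z^\top\Sigma_{(\mathcal A)}^{-1}z},$$

where $z\neq0$ is supported on $\mathcal T$. Since $\Sigma_{(\mathcal A)}^{-1}=\Lambda\Gamma^{-1}\Lambda$,

$$G(\mathcal S,\mathcal T)=\max_{u=\Pi u,\ \|u\|=1}\frac{(u^\top\Gamma^{-1}v_0)^2}{(u^\top\Gamma^{-1}u)(v_0^\top\Gamma^{-1}v_0)} .$$

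Hence

$$\theta=0\ \text{ if }G(\mathcal S,\mathcal T)=0,\qquad\text{and always}\quad\theta\ge0.99\sqrt{G(\mathcal S,\mathcal T)}. \tag{A.4}$$

Define $v_k^*$ by (2.2) with $H^*_{ki}$ in place of $H_{ki}$. Fix $k$ and a history $(\mathcal I_1,\dots,\mathcal I_{k-1})$, and condition also on the coupled matrices of the earlier stages. Apply Lemma 1 with

$$Y_i=(\Gamma-\Lambda H^*_{ki(\mathcal A)}\Lambda)v^*_{k-1},\qquad Q_1=I,\qquad Q_2=\Pi\sum_{j=0}^{L-k}D^j .$$

By (A.2) and (A.3), we may take $\sigma=2\sqrt{\nu_k}\|v_{k-1}^*\|$. There are at most $2^{m_1+\cdots+m_{k-1}}\le2^{m_k/16}$ histories. So the lemma's conclusion holds for all stages and all histories, except with probability

$$\sum_k4\cdot2^{-m_k/16}\le8\cdot2^{-8a\lambda}\le e^{-4a\lambda}. \tag{A.5}$$

Suppose that it does hold and that $\mathcal E$ occurs. Remove the altered groups from the set given by Lemma 1, and call the result $\mathcal G_k=\mathcal G_k(\mathcal I_1,\dots,\mathcal I_{k-1})$. Then $|\mathcal G_k|\ge3m_k/4$. Call $(\mathcal I_1,\dots,\mathcal I_L)$ *regular* if $\mathcal I_k\subset\mathcal G_k$ and $|\mathcal I_k|\ge m_k/2$ for every $k$.

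Along a regular sequence, $v_k=v_k^*=Dv_{k-1}+e_k$, where $e_k$ is the mean of the $Y_i$ over $\mathcal I_k$. The bound for $Q_1$ and (A.1) give

$$\|e_k\|\le\big(32\sqrt{\nu_k}+64\sqrt{q\nu_k/m_k}\big)\|v_{k-1}\|\le0.04\|v_{k-1}\| .$$

Together with (A.3), this shows that $\|v_k\|\le18^{-k}$. Next, $\|Q_2\|\le2$, $\|Q_2\|_F\le2\sqrt a$ and $m_k\ge128a$. Therefore

$$\Big\|\Pi\sum_{j=0}^{L-k}D^je_k\Big\|\le96\sqrt{\nu_k}\,\|v_{k-1}\|\le96\cdot111\cdot2^{-(k-1)}r\sqrt a .$$

Solving the recursion and using $\Gamma^{-1}=\sum_{j\ge0}D^j$, we have

$$\sum_{k=0}^Lv_k-\Gamma^{-1}v_0=\sum_{k=1}^L\sum_{j=0}^{L-k}D^je_k-\sum_{j>L}D^jv_0 .$$

Since $\|D\|^L\le68^{-L}\le\sqrt{a/q}$, the last sum has norm at most $2\|D\|^{L+1}\le1500r\sqrt a$. Thus every regular sequence satisfies

$$\Big|\,\|\Pi(v_0+\cdots+v_L)\|-\theta\,\Big|\le22812\,r\sqrt a\le\sqrt{a\tau}.$$

In (2.3), the minimizing player can force a regular sequence by choosing $\mathcal J_k=\mathcal G_k$. The maximizing player can force one by choosing $\mathcal I_k=\mathcal J_k\cap\mathcal G_k$, which has at least $m_k/2$ elements. The value of (2.3) therefore lies between the smallest and the largest payoff of a regular sequence. We conclude that

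$$\big|\hat G(\mathcal S,\mathcal T)^{1/2}-\theta\big|\le\sqrt{a\tau}. \tag{A.6}$$

STEP 5. *Comparison of portfolios.* We need (A.6) only for the pairs $(\mathcal S_0,\mathcal T)$ that enter $\mathrm{MIC}(\mathcal S_0)$, and for the pairs $(\mathcal S,\mathcal S_0\setminus\mathcal S)$ with $|\mathcal S|\le d_0$ and $\mathcal S\ne\mathcal S_0$. The latter satisfy $|\mathcal S\cup\mathcal S_0|\le q$ and $|\mathcal S\setminus\mathcal S_0|\le|\mathcal S_0\setminus\mathcal S|$. So at most $2d^{2a}$ of these pairs have $|\mathcal T|=a$. The probabilities (A.5) add up to at most

$$\sum_{a\ge1}2d^{2a}e^{-4a\lambda}\le\delta/2 .$$

Together with Steps 2 and 3, this accounts for the right-hand side of (2.4). Suppose that none of the exceptional events occurs.

Every gain $G(\mathcal S_0,\mathcal T)$ is zero. By (A.4) and (A.6), $\hat G(\mathcal S_0,\mathcal T)\le\tau|\mathcal T|$, and hence $\mathrm{MIC}(\mathcal S_0)=\tau d_0$.

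*Case 1: $|\mathcal S|>d_0$.* Taking $\mathcal T=\emptyset$ gives $\mathrm{MIC}(\mathcal S)\ge\tau|\mathcal S|>\tau d_0$.

*Case 2: $|\mathcal S|\le d_0$ and $\mathcal S\ne\mathcal S_0$.* Take $\mathcal T=\mathcal S_0\setminus\mathcal S$ and $a=|\mathcal T|\ge1$. Then $G(\mathcal S,\mathcal T)\ge a\Delta\ge10a\tau$. So $\theta\ge3\sqrt{a\tau}$ by (A.4), and $\hat G(\mathcal S,\mathcal T)\ge4a\tau$ by (A.6). Since $|\mathcal S|\ge d_0-a$,

$$\mathrm{MIC}(\mathcal S)\ge3a\tau+\tau(d_0-a)>\tau d_0 .$$

Thus $\mathcal S_0$ is the unique minimizer. ∎

### Appendix B. The Proof of Theorem 2

For $m\le\ell_0$, (C1) gives $V(m)\le\kappa\ell_0^{1-\alpha}m\le Km$. By (C2) and (2.5),

$$\frac{n\beta(\ell_0)}{\ell_0\lambda}\le\frac{\kappa n}{\lambda\ell_0^{1+\gamma}}\le\delta,\qquad24\sum_{j\ge0}(j+1)\beta(2^jK)\le\frac{24\kappa K^{-\gamma}}{(1-2^{-\gamma})^2}\le\delta .$$

Let $C_1,C_2$ denote constants depending only on $(\kappa,\alpha,\gamma,\delta)$. We have $\lambda\le C_1\log d$ and $\Delta\le1$, so $n\ge\lambda$ if $C\ge C_1$. Then $K\le C_2(n/\lambda)^{(1-\alpha)/(1+\gamma)}$, and

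$$\frac{n\Delta}{K\lambda}\ge\frac{\Delta}{C_2}\Big(\frac n\lambda\Big)^{(\alpha+\gamma)/(1+\gamma)}\ge\frac1{C_2}\Big(\frac C{C_1}\Big)^{(\alpha+\gamma)/(1+\gamma)} .$$

For large $C$, Theorem 1 applies. The last assertion follows by letting $\delta\to0$ so slowly that the sample size condition holds for all large $n$. ∎

### Appendix C. The Proof of Theorem 3

CONSTRUCTION. Let $c_\gamma=\min\{1,(e/\gamma)^\gamma\}$ and take $c\le c_\gamma/224$. Put

$$\ell=\Big\lfloor\Big(\frac{c_\gamma}{224\Delta_0}\Big)^{1/(\alpha+\gamma)}\Big\rfloor\ge1,\qquad\varepsilon=c_\gamma\ell^{-\gamma},\qquad A=(7\varepsilon\ell^\alpha)^{-1/2},\qquad h=\varepsilon A .$$

Then $32\Delta_0\le h^2\le1$.

Index the coordinates of $\mathbb R^{1+d-s}$ by $0,s+1,\dots,d$. Let $\Omega_0=I$. For $j>s$, let $\Omega_j$ be the identity matrix with the entries $(0,j)$ and $(j,0)$ changed to $1/2$.

Under model $j\in\{0,s+1,\dots,d\}$, let $W_t$ be the following stationary chain. At each time it is redrawn, with probability $1/\ell$, from the law $\mu_j$ that gives mass $1-\varepsilon$ to zero and mass $\varepsilon$ to $N(0,\Omega_j)$. Otherwise it stays where it is. Let $Z_t\sim N(0,I)$ and $B_t\sim N\big(0,(1+h)(sI_s-\mathbf 1\mathbf 1^\top)\big)$ be independent over time, of each other, and of the chain. Put $Y_t=Z_t+\sqrt A\,W_t$. For a large number $M$, define

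$$X_{ti}=Y_{t0}+B_{ti}\quad(i\le s),\qquad X_{ti}=Y_{t0}+MY_{ti}\quad(i>s).$$

These returns are stationary and centered, and their covariance matrix is positive definite.

CONDITION (C2). The independent noise does not increase the mixing coefficients of the chain. Given $W_0=w$, the law of $W_k$ is a mixture of the point mass at $w$, with weight $(1-1/\ell)^k$, and $\mu_j$. The total variation distance between that point mass and $\mu_j$ has mean at most $2\varepsilon$. Since $x^\gamma e^{-x}\le(\gamma/e)^\gamma$, the Markov property gives $\beta(k)\le2\varepsilon e^{-k/\ell}\le2k^{-\gamma}$.

CONDITION (C1). If $u^\top\Sigma u=1$, then $u^\top X_t$ is the sum of normal white noise and $\sqrt A\,u_1^\top W_t$. Each part has variance at most one, and $\|u_1\|\le1$. Decompose $v^\top X_t$ in the same way. Then $\sum_{t\le m}u^\top X_tX_t^\top v$ splits into three uncorrelated sums.

The sum of products of noises has variance at most $2m$. The sum of cross products has variance at most $4m$. In the third sum, each term has variance at most $3(3/2)^2\varepsilon A^2\le\ell^{-\alpha}$, and the autocorrelations are $(1-1/\ell)^k$. Hence

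$$V(m)\le6m+\ell^{-\alpha}m\min(m,2\ell)\le8m^{2-\alpha}.$$

MARGIN. Under model $j>s$, put $\rho=h/\{2(1+h)\}$, so that $\rho^2\ge h^2/16\ge2\Delta_0$. Divide all variances by $1+h$. A portfolio with weights $w$ on the first $s$ stocks and $z$ on the others then has variance

$$1+2\rho Mz_j+M^2\|z\|^2+s\|w\|^2-(\mathbf 1^\top w)^2 .$$

Thus $\mathcal S_0=\{1,\dots,s,j\}$, with variance $1-\rho^2$. Under model 0, the same formula holds with $\rho=0$, and $\mathcal S_0=\{1,\dots,s\}$.

Suppose that $\mathcal S$ omits $b$ of the first $s$ stocks, and let $M\to\infty$. Bounded variance forces $z\to0$. So $\sigma^2_{\mathcal S}\to\infty$ if $b=s$, and otherwise

$$\sigma_{\mathcal S}^2\to s/(s-b)-\rho^2\,1\{j\in\mathcal S\}.$$

If $b\ge1$, the limit of $G(\mathcal S,\mathcal S_0\setminus\mathcal S)$ is at least $b/s\ge|\mathcal S_0\setminus\mathcal S|/(2s)$. If $b=0$ and $\mathcal S\not\supset\mathcal S_0$, only stock $j$ is missing and the limit is $\rho^2$. Since $\Delta_0\le1/(4s)$, all the models have $\Delta\ge\Delta_0$ for large $M$.

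TESTING. Let $P_j$ be the law of the sample under model $j$. Let $F_j$ be the event that the rule selects $\{1,\dots,s,j\}$. Then $P_j(F_j)\ge3/4$ for all $j>s$, while $P_0(F_j)\le1/\{4(d-s)\}$ for some $j>s$. For this $j$, the data processing inequality for the Kullback–Leibler divergence gives

$$\mathrm{KL}(P_j\|P_0)\ge\tfrac34\log\{4(d-s)\}-\log2\ge\tfrac14\log\{4(d-s)\}.$$

The sample is the same function of the noise, the redrawing times and the draws in all models. Only the law of the draws changes, and their expected number is at most $1+n/\ell$. Hence

$$\mathrm{KL}(P_j\|P_0)\le(1+n/\ell)\,\frac\varepsilon2\log\frac43\le\frac{1+n\varepsilon/\ell}6 .$$

The two bounds imply $n\varepsilon/\ell\ge\frac12\log d$, and so $n\ge\frac12\ell^{1+\gamma}\log d$. The definition of $\ell$ now gives the theorem, after $c$ is decreased if necessary. ∎

### Appendix D. The Proof of Theorem 4

CONSTRUCTION. Let $n$ be large, $k=d-2$ and $\vartheta=1-2k/n$. Take independent variables $\iota_t\sim\text{Bernoulli}(1/2)$, $g_t\sim N(0,1)$ and $w_t\sim N(0,I_k)$. Put $W_t=\iota_tw_t$ and

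$$(A_t,B_t)=\begin{cases}\big(\iota_tg_t,\ (1-\iota_t)g_t\big)&\text{in model 0},\\ \big(\vartheta^{1/2}(1-\iota_t)g_t,\ \vartheta^{-1/2}\iota_tg_t\big)&\text{in model 1}.\end{cases}$$

For $\phi,\psi\in\mathbb R^k$, let $Y_t=\phi^\top W_t+A_t+B_t$ and $Z_t=\psi^\top W_t+A_t-B_t$. The returns are

$$X_t=Y_t\mathbf 1+(0,W_t^\top,Z_t)^\top .$$

Their covariance matrix is positive definite. Each $u^\top X_t$ is an equal mixture of two centered normal laws, so its kurtosis is at most 6. As a prior, take $\phi=M^2\phi_0$ and $\psi=M\psi_0$, where $\phi_0$ and $\psi_0$ are independent standard normal vectors. We let $M\to\infty$ first and $n\to\infty$ afterwards.

MARGIN. In model 1, the weights $(1-\mathbf 1^\top x-z,\ x^\top,\ z)^\top$ have variance

$$\tfrac12\big\{\|\phi+x+z\psi\|^2+\vartheta(1+z)^2+\vartheta^{-1}(1-z)^2\big\}.$$

The formula for model 0 has 1 in place of $\vartheta$. So stock $d$ is irrelevant in model 0. In model 1 it is relevant, and the gain from adding it to all the others is

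$$\{(1-\vartheta^2)/(1+\vartheta^2)\}^2\ge4k^2/n^2\ge1/d .$$

Omitting one of the first $d-1$ stocks forces either $x_i=0$ for some $i$ or $\mathbf 1^\top x=1-z$. For bounded $z$, the norm $\|\phi+x+z\psi\|$ is then at least of order $M^2$, almost surely. Hence the minimal variance of any such portfolio diverges. With prior probability tending to one, both models thus have $\Delta\ge1/(2d)$.

INDISTINGUISHABILITY. Let $n_*=\sum_t\iota_t$, and suppose that $k<n_*<n$, which has probability tending to one. Regress $(Y_t,Z_t)$ on $W_t$ by least squares. Then $\hat\Sigma$ is a fixed function of $\sum_tW_tW_t^\top$, the fitted coefficients, and the matrix of residual cross products.

The fitted coefficients equal $(\phi,\psi)$ plus a shift. Neither this shift nor the other two statistics depend on $(\phi,\psi)$. As $M\to\infty$, deleting the shift therefore changes their joint law by $o(1)$ in total variation. So the coefficients carry no information about the model in the limit.

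The residual cross products are determined by the residual sums of squares of $A_t$ and $B_t$, because those two residual vectors have disjoint supports. Given $(\iota_t,W_t)_{t\le n}$, whose law is the same in both models, the two sums are independent. Their laws are

$$\big(\chi^2_{n_*-k},\ \chi^2_{n-n_*}\big)\ \text{ in model 0},\qquad\big(\vartheta\chi^2_{n-n_*},\ \vartheta^{-1}\chi^2_{n_*-k}\big)\ \text{ in model 1}.$$

Subtract $(n/2-k,\ n/2)$, divide by $\sqrt n$, and put $\zeta=(2n_*-n)/\sqrt n$. Standardized chi-squared laws converge to the normal law in total variation. So, uniformly for bounded $\zeta$, the two laws approach normal laws with identity covariance and means $\pm(\zeta/2,-\zeta/2)$. The total variation distance between these normal laws is at most $|\zeta|/\sqrt\pi$.

Since $\zeta$ is asymptotically standard normal, the distance between the two marginal laws of $\hat\Sigma$ is at most $\sqrt2/\pi+o(1)$. Any rule based on $\hat\Sigma$ therefore misclassifies stock $d$ with average probability at least $(1-\sqrt2/\pi)/2-o(1)$. This limit exceeds $1/4$. ∎
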